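\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{\bm{\theta}}

\begin{document}

\title{\huge A Six-Fifths Law for Sample-Level Private Federated Distillation with a Fixed Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated distillation (FD), wireless devices (WDs) exchange class-averaged predictions and keep their models. For $M$ WDs with $B$ samples each, Hu, Yan and Zhang bound the squared gradient norm of differentially private over-the-air FD by a constant floor plus a term of order $(MB\varepsilon)^{-1}$. We determine how far this bound can be lowered. We assume a fixed number of balanced classes and bounded, Lipschitz, smooth per-sample losses. Each sample must be $(\varepsilon,\delta)$-private against the server and the other WDs' models, with $\varepsilon\le1$ and $\delta\le\varepsilon/20$. Up to logarithmic factors, and for any model size, the minimax squared gradient norm averaged over the WDs is then
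\[
\min\left\{1,\ (B\varepsilon)^{-2},\ M^{-1}(B\varepsilon)^{-3/2},\ (MB\varepsilon)^{-6/5},\ (M\varepsilon)^{-2}\right\}.
\]
Thus the floor can be removed, and the exponent of $MB\varepsilon$ can be raised from $1$ to $6/5$ but no further. The converse covers every protocol and uses a model with one parameter. The matching protocol is information-theoretic. It uses unlimited local computation and either a trusted aggregator or, for $M\ge3$ and $\delta>0$, secure computation over the air with no limit on channel uses.
\end{abstract}

\section{Introduction}
Federated distillation (FD) lets wireless devices (WDs) train cooperatively by sharing the average soft prediction of each class \cite{FD}. These averages can be summed over the air at a parameter server (PS) \cite{WFD,OTA-FD}. Their dimension does not depend on the model size, which makes FD attractive under differential privacy (DP) \cite{DP}.

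Hu, Yan and Zhang \cite{HYZ} recently studied the resulting learning-privacy trade-off. They bound the squared gradient norm of each local loss and minimize the sum of these bounds over the transceiver and the number of rounds. For $M$ WDs with $B$ samples each and balanced classes, the optimized bound is a constant floor plus a term of order $\sqrt{\ln(1/\delta)}/(MB\varepsilon)$. This is the optimum of an upper bound for one algorithm. It leaves open what privacy itself costs in FD.

Existing limits concern other problems. For one shared model of fixed dimension trained on $n$ samples, the optimal squared gradient norm is $(n\varepsilon)^{-2}$ up to logarithms \cite{Arora,Lowy}. Private federated estimation is treated in \cite{Auddy}, and the distillation bounds in \cite{Dubey} concern bandwidth without privacy. Personalized models are usually protected by joint DP \cite{JDP,Billboard}. Under this notion, there are guarantees for convex losses \cite{Bietti,Huang} and mean-regularized models \cite{MTL}, as well as separations between privacy models \cite{Sep}. The closest work in structure is by Cummings \emph{et al.} \cite{Games} on aggregative games. They search a grid for a self-consistent aggregate and then assign actions to the players privately. They protect a player's entire input, so their error does not decrease with the number of local samples. We know of no earlier converse for the gradient norm of private FD.

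Three difficulties arise in finding the optimal trade-off. First, a local model is trained on private data, so one sample can change all of its predictions. Second, a WD can hide this change by leaving its stationary point, but it then pays in gradient norm. Third, the announced knowledge must agree with the models that the WDs actually select.

This paper resolves the trade-off up to logarithmic factors, for a fixed number of balanced classes and with the regularity conditions of \cite{HYZ} imposed on each sample. Our contributions are as follows: 1) We prove a converse for all jointly private protocols with $\varepsilon\le1$ and $\delta\le\varepsilon/20$. It has four nontrivial regimes. In one of them the average squared gradient norm is at least of order $(MB\varepsilon)^{-6/5}$, even for a scalar model. 2) We construct a matching protocol for models of any size, without regard to computation or channel uses. It rests on the fact that, at a globally optimal state of FD, few WDs can be nearly indifferent between distant outputs. 3) We obtain the corresponding law for the worst WD, where the best exponent is $1$.

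\section{System Model}
\subsection{FD System}
There are $M\ge2$ WDs and $K\ge2$ classes. WD $i$ holds $B$ samples $(\mathbf u_i^b,v_i^b)$, with $B/K$ in each class, and we write $n=MB$. A model $\bt\in\mathbb R^D$ maps an input $\mathbf u$ to a probability vector $G_{\bt}(\mathbf u)\in\mathbb R^K$. A \emph{knowledge vector} $\q=(\q^1,\dots,\q^K)$ consists of $K$ probability vectors. Norms are Euclidean, so the set of knowledge vectors has diameter $\sqrt{2K}$. Following \cite{HYZ}, the local loss is
\begin{equation}
F_i(\bt;\q)=\frac1B\sum_{b=1}^B\ell(\bt;\mathbf u_i^b,v_i^b,\q),\qquad
\ell(\bt;\mathbf u,v,\q)=f(\bt;\mathbf u,v)+\gamma\|G_{\bt}(\mathbf u)-\q^v\|^2,
\end{equation}
where $f$ is a general training loss and $\gamma>0$. The $k$-th block of the local knowledge $\q_i(\bt)$ is the average of $G_{\bt}$ over the class-$k$ samples of WD $i$.

Models $\bt_1,\dots,\bt_M$ produce the global knowledge $\bar\q=\frac1M\sum_i\q_i(\bt_i)$. Their \emph{convergence gap} is
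\begin{equation}
\mathcal G=\frac1M\sum_{i=1}^M\|\nabla F_i(\bt_i;\bar\q)\|^2,
\end{equation}
where the gradient is taken with the knowledge held fixed. The co-design problem in \cite{HYZ} minimizes the sum of upper bounds on the expectations of these $M$ terms.

\subsection{DP Requirement}
Two datasets are \emph{$i$-neighbors} if they differ in the input of one sample of WD $i$. Class counts are public, as in \cite{HYZ}.

\textit{\textbf{Definition 1:}} A protocol is $(\varepsilon,\delta)$-private if the following holds for every $i$. Let $V$ consist of the PS's observations and the final models of all WDs other than $i$. Then, for any two $i$-neighbors and any event $O$,
\begin{equation}
\Pr\{V\in O\}\le e^\varepsilon\Pr\nolimits'\{V\in O\}+\delta,
\end{equation}
where $\Pr$ and $\Pr'$ refer to the two datasets.

This is joint DP \cite{JDP} at the sample level. A WD's own model need not hide its own data. In \cite{HYZ}, each model is computed from local data and the broadcasts. For such protocols, Definition 1 is equivalent to DP of the PS's observations, by post-processing \cite{Billboard}.

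\subsection{Over-the-Air Protocols}
In each slot the PS receives $\sum_ih_ix_i$ plus Gaussian noise, and it can broadcast without error. The coefficients $h_i$ are known and bounded away from zero, and each WD has a positive power limit. We restrict neither the encoders, nor the local computation, nor the number of slots. We also consider an ideal setting with a trusted aggregator, which exchanges private messages with the WDs and whose own view is not protected.

\section{Theoretical Analysis and Problem Formulation}
We first bound the gap of every private protocol from below. We then identify a local statistic of low sensitivity and use it to formulate the design problem.

\subsection{Converse Analysis}
We impose the conditions of \cite[Theorem 1]{HYZ} on every sample and every knowledge vector, so that they hold for all datasets.
\begin{itemize}
\item \textit{\textbf{Assumption 1:}} $\nabla\ell$ is $L_1$-Lipschitz in $\bt$.
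\item \textit{\textbf{Assumption 2:}} $G_{\bt}(\mathbf u)$ is differentiable and $L_2$-Lipschitz in $\bt$.
\item \textit{\textbf{Assumption 3:}} $\|\nabla\ell\|\le S$ and $0\le f\le f_{\max}$.
\end{itemize}
Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the positive parameters $K,\gamma,L_1,L_2,S,f_{\max}$. In particular, they do not depend on $D$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\min\left\{1,\ \frac1{(B\varepsilon)^2},\ \frac1{M(B\varepsilon)^{3/2}},\ \frac1{(MB\varepsilon)^{6/5}},\ \frac1{(M\varepsilon)^2}\right\}.
\end{equation}

\textit{\textbf{Theorem 1:}} Let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/20$. For all $M$ and $B$ as above, there are a loss and a model with $D=1$ that satisfy Assumptions 1--3 and have the following property. Every $(\varepsilon,\delta)$-private protocol, even with a trusted aggregator, has $\E[\mathcal G]\ge c\,\Gamma$ on some dataset.
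\begin{proof}
See Appendix A.
\end{proof}

The exponent $6/5$ arises as follows. Some WDs have a nearly flat loss, and a fraction $w$ of their samples decides which output is stationary. If these WDs follow their data, then changing $1/\varepsilon$ samples moves $\bar\q$ by about $1/(n\varepsilon w)$. Privacy prevents the other WDs from tracking this move. If they ignore their data, each of them pays $w^2$. They can make up a fraction of about $w$ of the system before their influence on one another through $\bar\q$ outweighs their data. Balancing $w\cdot w^2$ against $(n\varepsilon w)^{-2}$ gives $(n\varepsilon)^{-6/5}$.

\subsection{Sensitivity Analysis}
The $O(1/B)$ sensitivity in \cite[Lemma 1]{HYZ} compares two datasets at the same model. It does not extend to trained models. In Appendix A with $w=1/B$, one sample can move a WD's stationary output by a constant. We therefore work with a different statistic. For knowledge vectors $\y$ and $\q$, define the \emph{score}
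\begin{equation}\label{eq:score}
s_i(\y;\q)=\inf_{\bt}\Big[F_i(\bt;\q)-\inf_{\bt'}F_i(\bt';\q)+\|\nabla F_i(\bt;\q)\|+\|\q_i(\bt)-\y\|\Big].
\end{equation}
It is small when WD $i$ has a nearly optimal, nearly stationary response to $\q$ whose local knowledge is close to $\y$.

\textit{\textbf{Lemma 1:}} Suppose that Assumptions 1--3 hold.
\begin{itemize}
\item[(a)] The scores lie in $[0,C]$, are $C$-Lipschitz in $(\y,\q)$, and change by at most $C/B$ between neighbors. Moreover, $\inf_{\y}s_i(\y;\q)=0$ for every $\q$.
\item[(b)] There are knowledge vectors $\y_1^*,\dots,\y_M^*$, with average $\q^*$, such that $s_i(\y_i^*;\q^*)=0$ for all $i$ and
\begin{equation}\label{eq:spread}
\Big(\frac1M\sum_i\|\y_i-\y_i^*\|\Big)^2\le\frac CM\sum_is_i(\y_i;\q^*)\qquad\text{for all knowledge vectors }\y_1,\dots,\y_M.
\end{equation}
\end{itemize}
\begin{proof}
See Appendix B.
\end{proof}

By \eqref{eq:spread}, only a fraction $O(w)$ of the WDs can have an output with score at most $w$ at a constant distance from $\y_i^*$. Hence the limit on nearly indifferent WDs that appears in the converse is present in every FD system of this class.

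\subsection{Problem Formulation}
Suppose that WD $i$ is given $(\q,\y_i)$ and selects a model within $\zeta$ of the infimum in \eqref{eq:score}. The gradient $\nabla F_i$ is $2\gamma L_2$-Lipschitz in the knowledge. Writing $s_i=s_i(\y_i;\q)$, we obtain
\begin{equation}\label{eq:reduce}
\|\nabla F_i(\bt_i;\bar\q)\|\le C\Big(s_i+\frac1M\sum_ls_l+\Big\|\frac1M\sum_l\y_l-\q\Big\|+\zeta\Big).
\end{equation}
It therefore suffices to design a random assignment for
\begin{equation*}
\mbox{(P1)}\quad\min\ \E\Big[\frac1M\sum_is_i^2+\Big\|\frac1M\sum_i\y_i-\q\Big\|^2\Big]\quad
\text{s.t. }(\q,\{\y_l\}_{l\ne i})\text{ is }(\varepsilon,0)\text{-DP for $i$-neighbors},\ \forall i.
\end{equation*}

\section{Privacy-Learning Co-Design}
Our protocol lets each WD randomize only over the range in which it is nearly indifferent. It then conditions on the outputs being consistent with $\q$. Several ingredients are borrowed: the grid search from \cite{Games}, the exponential mechanism \cite{EM}, the coin flips of permute-and-flip \cite{PF}, shrinking balls \cite{Coin}, and selection by repeated trials \cite{LT}. We measure the stability of a local draw by transport distance, as in \cite{KY}.

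The design variables are a temperature $\tau$ and a tolerance $\sigma$, both in $[n^{-2},n^2]$. In this section $n$ exceeds a sufficiently large constant. Set
\begin{equation}
\zeta=n^{-9},\quad \Lambda=C_0\ln n,\quad L=\lceil4\log_2n\rceil,\quad
\rho_l=2^{-l}\min\{\sigma,\sqrt{2K}\},\quad \tau_l=\tau\rho_l/\sigma .
\end{equation}
The constant $C_0\ge1$, and $C_1$ below, are fixed in Appendix D. Let $\mathcal Y$ be the grid of knowledge vectors whose entries are multiples of $\zeta$. The protocol uses scores rounded down to multiples of $\zeta$.

A \emph{proposal} is a triple $(\q,\nu,\z)$. Here $\q\in\mathcal Y$, and $\z\in[0,M]^{K^2}$ has entries in $\zeta\mathbb Z$. The distribution $\nu$ is supported on at most $K^2+1$ points of a fixed minimal $\zeta$-net of the unit sphere of $\mathbb R^{K^2}$, with weights in $\zeta\mathbb Z$. There are at most $n^C$ proposals. Given a proposal, we abbreviate $s_i(\y;\q)$ to $s_i(\y)$.

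A \emph{scan} at level $l$ goes through a list of grid points. It accepts $\y$ with probability $\min\{1,e^{1-s_i(\y)/\tau_l}\}$ and stops at the first acceptance. The aggregator collects the score tables and performs the following steps.

\begin{enumerate}
\item \textit{Localization.} Draw a uniform proposal. Independently for each $i$, draw a center $\mathbf c_i\in\mathcal Y$ with probability proportional to $e^{-s_i(\mathbf c_i)/\tau}$. Let $t_i$ be the least score of a grid point farther than $\sigma$ from $\mathbf c_i$, with $t_i=\infty$ if there is none. With probability $1/(1+e^{t_i/\tau-\Lambda})$, put $i$ in the set $\mathcal A$ of \emph{undecided} WDs and set $r_i=\sigma$.

\item \textit{Refinement.} Independently for each $i\notin\mathcal A$, draw $\bm\xi\sim\nu$. List the grid points within $\sigma$ of $\mathbf c_i$ in decreasing order of $\langle\bm\xi,\cdot\rangle$, breaking ties by a fixed rule. For $l=0,1,\dots,L$, do the following.
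\begin{itemize}
\item Scan the list. Let $\y$ be the accepted point, or the first point if none is accepted.
\item If $l<L$, scan with fresh coins the listed points farther than $\rho_l/2$ from $\y$.
\item If the second scan accepts or $l=L$, stop with $(\y_i,r_i)=(\y,\rho_l)$. Otherwise delete those farther points from the list.
\end{itemize}

\item \textit{Consistency test.} Let $c_{\mathcal A}(\z)$ be the minimum of $\max_{i\in\mathcal A}s_i(\y_i)$ over grid points with $\sum_{i\in\mathcal A}\y_i=\z$. It is $\infty$ if there are none, and $c_\emptyset(\mathbf 0)=0$. Continue with probability
\begin{equation}\label{eq:W}
W=\exp\Big(-\frac1\sigma\Big\|\z+\sum_{i\notin\mathcal A}\y_i-M\q\Big\|-\frac1\sigma\Big(\sum_ir_i-\frac{C_1\Lambda M\tau}\sigma\Big)_+-\frac{c_{\mathcal A}(\z)}\tau\Big).
\end{equation}
Otherwise discard everything and return to Step 1. Discarded trials are not disclosed, nor is their number.

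\item \textit{Splitting.} If $|\mathcal A|\ge2$, split $\mathcal A$ by index into halves $\mathcal A_1,\mathcal A_2$. Draw a decomposition $\z=\z_1+\z_2$ with probability proportional to $\exp(-\max\{c_{\mathcal A_1}(\z_1),c_{\mathcal A_2}(\z_2)\}/\tau)$, and recurse on both halves. A singleton $\{i\}$ takes its sum as $\y_i$.
\end{enumerate}
Finally, WD $i$ receives $(\q,\y_i)$ and selects its model as in Section III-C.

\textit{\textbf{Proposition 1:}} The protocol is $(C\ln n/(B\tau),0)$-private. If $\sigma\ge\sqrt{2K}$, it is also $(4\sqrt{2K}/\sigma,0)$-private.
\begin{proof}
See Appendix C.
\end{proof}

\textit{\textbf{Proposition 2:}} On every dataset, the protocol satisfies
\begin{align}
\E[\mathcal G]&\le C\ln^5n\,\Big(\frac{\sigma^2}{M^2}+\min\Big\{\tau^2,\frac{\tau^3}{\sigma^2},\frac{\tau^3}{\sigma^3}\Big\}\Big),\label{eq:avg}\\
\max_i\E\|\nabla F_i(\bt_i;\bar\q)\|^2&\le C\ln^4n\,\Big(\frac{\sigma^2}{M^2}+\min\Big\{\tau^2,\frac{\tau^2}{\sigma^2}\Big\}\Big).\label{eq:max}
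\end{align}
\begin{proof}
See Appendix D.
\end{proof}

A larger tolerance makes the announced knowledge less accurate, but lets the WDs follow their data more closely. Optimizing it gives the main achievability result.

\textit{\textbf{Theorem 2:}} Suppose that Assumptions 1--3 hold and $0<\varepsilon\le1$. For all $D$, $M$ and $B$, there is an $(\varepsilon,0)$-private protocol with a trusted aggregator such that, on every dataset,
\begin{equation}
\E[\mathcal G]\le C\,\Gamma\ln^7(MB).
\end{equation}
If $M\ge3$ and $\delta>0$, an $(\varepsilon,\delta)$-private over-the-air protocol attains the same bound with no trusted party.

\textit{\textbf{Corollary 1:}} Theorems 1 and 2 remain true if $\E[\mathcal G]$ is replaced by $\max_i\E\|\nabla F_i(\bt_i;\bar\q)\|^2$ and $\Gamma$ is replaced by
\begin{equation}
\Gamma_{\max}=\min\left\{1,\ (B\varepsilon)^{-2},\ (MB\varepsilon)^{-1},\ (M\varepsilon)^{-2}\right\}.
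\end{equation}
\begin{proof}[Proof of Theorem 2 and Corollary 1]
See Appendix E.
\end{proof}

\section{Comparison of the Rates}
The results are worst-case statements, and we report no simulations. For $B\varepsilon\ge1$, the four regimes of \eqref{eq:Gamma} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
\hline
Number of WDs & Optimal gap, up to logarithms\\\hline
$M\le(B\varepsilon)^{1/2}$ & $(B\varepsilon)^{-2}$\\
$(B\varepsilon)^{1/2}\le M\le(B\varepsilon)^{3/2}$ & $M^{-1}(B\varepsilon)^{-3/2}$\\
$(B\varepsilon)^{3/2}\le M\le B^{3/2}/\varepsilon$ & $(MB\varepsilon)^{-6/5}$\\
$M\ge B^{3/2}/\varepsilon$ & $(M\varepsilon)^{-2}$\\\hline
\end{tabular}
\end{center}
In the first regime, additional WDs bring no gain. In the last, additional local samples bring none. In all four, the optimal gap is polynomially smaller than the term $(MB\varepsilon)^{-1}$ of \cite{HYZ}, and it has no floor. The gain comes from averaging over WDs. By Corollary 1, a guarantee for every individual WD cannot beat the order $(MB\varepsilon)^{-1}$ when $B\varepsilon\le M\le B/\varepsilon$.

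The results also qualify the advantage of FD over training one shared model. The privacy cost of FD is indeed independent of $D$. However, already for $D=1$ it can be polynomially larger than the cost $(n\varepsilon)^{-2}$ of making one shared model stationary \cite{Lowy}.

\section{Conclusions}
We determined, up to logarithms, the minimax convergence gap of jointly private FD with a fixed number of balanced classes and bounded, Lipschitz, smooth losses. Its best exponent in $MB\varepsilon$ is $6/5$ for the average WD and $1$ for the worst WD. We did not optimize the dependence on $K$. The achieving protocol solves nonconvex local problems globally and handles tables of size exponential in $K^2$. Whether a gradient-based analog scheme can attain the same rates remains open.

\appendices
\section{Proof of Theorem 1}
Write $\beta=1/(B\varepsilon)$. Consider real parameters with
\begin{equation}\label{eq:par}
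\frac1B\le w\le1,\qquad 1\le j\le\phi M\le M,\qquad 0<a\le1,\qquad jw\le\beta,\qquad \phi a^2\le w.
\end{equation}
We construct an instance on which every private protocol satisfies each of the following on some dataset:
\begin{equation}\label{eq:lb}
\E[\mathcal G]\ge c\min\{\phi w^2,(ja/M)^2\},\qquad
\max_i\E\|\nabla F_i\|^2\ge c\min\{w^2,(ja/M)^2\}.
\end{equation}
First replace $w$ by $\lfloor Bw\rfloor/B$, $j$ by $\lceil j/2\rceil$ and $a$ by $a/8$. Then replace $\phi M$ by the largest multiple of the new $j$ not exceeding $\lceil\phi M/2\rceil$. No parameter increases, and none decreases by more than a factor of $8$. Now $Bw$, $j$ and $\phi M/j$ are positive integers, and
\begin{equation}\label{eq:par2}
\phi M\le\lceil M/2\rceil,\qquad jBw\le1/\varepsilon,\qquad \phi a^2\le w/32 .
\end{equation}

\textit{1) The instance.} Each input specifies two functions $\psi,h:\mathbb R\to[-1,1]$ from the list below. For a fixed unit vector $\mathbf e\in\mathbb R^K$ with zero sum, let
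\begin{equation}
G_\theta=\tfrac1K\mathbf 1+\mu\psi(\theta)\mathbf e,\qquad f=\gamma\mu^2\big(3-\psi(\theta)^2+2h(\theta)\big).
\end{equation}
The first two derivatives of $\psi$ and $h$ will be bounded by $4$. Hence, for a small enough constant $\mu>0$, $G_\theta$ is a positive probability vector and Assumptions 1--3 hold. There are three kinds of WDs.
\begin{itemize}
\item There are $\lfloor M/2\rfloor$ \emph{listeners}. All their samples have $\psi=\sin\theta$ and $h=\cos\theta$.
\item A \emph{crowd} of $\phi M$ WDs is divided into groups of size $j$, and each group has a secret sign. All crowd samples have $\psi=a\cos2\theta$. At each crowd WD, $Bw$ fixed samples have $h=\cos\theta$ if the sign is $+$ and $h=\sin\theta$ if it is $-$. Its other samples have $h=0$.
\item The remaining WDs have $\psi=h=0$.
\end{itemize}
Let $\psi_i$ be the common function $\psi$ of WD $i$, let $\bar h_i$ be the average of its functions $h$, and put $x=\frac1M\sum_i\psi_i(\theta_i)$. Every block of $\bar\q$ equals $\frac1K\mathbf 1+\mu x\mathbf e$. Therefore $\nabla F_i(\theta_i;\bar\q)=2\gamma\mu^2g_i$, where
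\begin{equation}\label{eq:g}
g_i=\bar h_i'(\theta_i)-x\psi_i'(\theta_i)=
\begin{cases}
-\sin\theta_i-x\cos\theta_i,&\text{for a listener},\\
-(w-4ax\cos\theta_i)\sin\theta_i,&\text{for sign }+,\\
(w+4ax\sin\theta_i)\cos\theta_i,&\text{for sign }-.
\end{cases}
\end{equation}

\textit{2) Consequences of small gradients.} Let $\bar g$ and $\bar g_{\rm cr}$ be the root mean squares of the $g_i$ over all WDs and over the crowd. Define the event
\begin{equation}
\mathcal E=\left\{\bar g\le\tfrac1{40}\min\{w,ja/M\},\quad \bar g_{\rm cr}\le\tfrac1{40}w\right\}.
\end{equation}
A listener has $|\sin\theta_i|\le|x|+|g_i|$. Thus $|x|\le|x|/2+\bar g+\phi a$. On $\mathcal E$, this and \eqref{eq:par2} give $a|x|\le w/8$, so both parentheses in \eqref{eq:g} are at least $w/2$. Since $\cos2\theta=1-2\sin^2\theta=2\cos^2\theta-1$, a crowd WD with sign $\pm$ satisfies
\begin{equation}\label{eq:follow}
|\psi_i(\theta_i)\mp a|\le8a\,g_i^2/w^2\quad\text{on }\mathcal E.
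\end{equation}

For a listener, let $\hat x_i$ be $-\tan\theta_i$ clipped to $[-1,1]$, with $\hat x_i=0$ if $\cos\theta_i=0$. If $|\cos\theta_i|\ge1/2$, then $|\hat x_i-x|\le2|g_i|$. Otherwise $|g_i|\ge(\sqrt3-1)/2>1/3$, and so $|\hat x_i-x|\le2\le6|g_i|$. There are at least $M/3$ listeners, so their average estimate $\hat x$ satisfies $|\hat x-x|\le18\bar g$.

\textit{3) The attack.} Guess the sign of a group $J$ to be the sign of
\begin{equation}
M\hat x-\sum_{i\notin J}\psi_i(\theta_i)=M(\hat x-x)+\sum_{i\in J}\psi_i(\theta_i).
\end{equation}
On $\mathcal E$ we have $M|\hat x-x|<ja/2$. By \eqref{eq:follow}, the guess is then correct whenever $\sum_{i\in J}g_i^2\le jw^2/16$. By Markov's inequality, this fails for at most a fraction $16\bar g_{\rm cr}^2/w^2\le1/100$ of the groups.

The guess uses only models outside $J$. Flipping the sign of $J$ changes $jBw\le1/\varepsilon$ samples, all inside $J$. Applying Definition 1 once per sample shows that the two laws of the guess are $(1,e/20)$-indistinguishable. Draw the signs independently and uniformly. Each guess is then correct with probability at most $(e+e/20)/(1+e)<0.78$. Hence $0.99\Pr\{\mathcal E\}\le0.78$, and $\mathcal E$ fails with probability at least $1/5$.

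When $\mathcal E$ fails, the inequality $\bar g^2\ge\phi\bar g_{\rm cr}^2$ gives $\bar g^2\ge\min\{\phi w^2,(ja/M)^2\}/1600$. Also $\bar g^2+\bar g_{\rm cr}^2\ge\min\{w^2,(ja/M)^2\}/1600$. Taking expectations and then a worst choice of signs proves both parts of \eqref{eq:lb}.

\textit{4) The parameters.} If $n\varepsilon\le1$, take $w=\phi=a=1$ and $j=M$, which gives a constant bound. Otherwise let $w_0=(\beta/M)^{2/5}<1$, and note that $\beta\ge1/B$.
\begin{itemize}
\item If $1/B\le w_0\le\beta$, take $w=\phi=w_0$, $a=1$ and $j=\beta/w_0$. Then $j/M=w_0^{3/2}\le\phi$. The first minimum in \eqref{eq:lb} is $w_0^3=(n\varepsilon)^{-6/5}$.
\item If $w_0<1/B$, take $w=\phi=1/B$, $a=1$ and $j=1/\varepsilon$. Then $j/M=w_0^{5/2}/w\le w^{3/2}\le\phi$. The minimum is $(M\varepsilon)^{-2}$.
\item If $w_0>\beta$, then $M\beta^{3/2}<1$. Take $w=\beta$, $j=1$, $a^2=M\beta^{3/2}$ and $\phi=\min\{1,1/(M\sqrt\beta)\}$. The minimum is $\min\{\beta^2,\beta^{3/2}/M\}$.
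\end{itemize}
In every case \eqref{eq:par} holds and the minimum is at least $\Gamma$. \qed

\section{Proof of Lemma 1}
(a) For fixed $\bt$, each term in \eqref{eq:score} is bounded and $C$-Lipschitz in $(\y,\q)$. Replacing one sample changes $F_i$ and its infimum by at most $(f_{\max}+2\gamma)/B$. It changes $\nabla F_i$ by at most $2S/B$ and $\q_i(\bt)$ by at most $\sqrt2K/B$. These bounds are uniform in $\bt$, so they pass to the infimum. By Assumption 1,
\begin{equation}\label{eq:smooth}
\|\nabla F_i(\bt;\q)\|^2\le2L_1\big(F_i(\bt;\q)-\inf F_i(\cdot\,;\q)\big).
\end{equation}
Taking $\y=\q_i(\bt)$ along a minimizing sequence of $F_i(\cdot\,;\q)$ shows that $\inf_{\y}s_i(\y;\q)=0$.

(b) Let $\Phi=\frac1M\sum_iF_i(\bt_i;\bar\q)$, viewed as a function of all the models, and let $\Phi^*$ be its infimum. The $k$-th block of $\bar\q$ is the mean of all class-$k$ predictions. Hence, for every $\q$,
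\begin{equation}\label{eq:pot}
\frac1M\sum_iF_i(\bt_i;\q)=\Phi+\frac\gamma K\|\bar\q-\q\|^2 .
\end{equation}
Choose a minimizing sequence of $\Phi$ along which each $\q_i(\bt_i)$ converges, and call the limits $\y_i^*$. At $\q=\q^*$, the left side of \eqref{eq:pot} is always at least $\Phi^*$, and it tends to $\Phi^*$ along the sequence. Thus $\frac1M\sum_i\inf F_i(\cdot\,;\q^*)=\Phi^*$, and the sequence minimizes every $F_i(\cdot\,;\q^*)$. By \eqref{eq:smooth}, $s_i(\y_i^*;\q^*)=0$.

Now take any $\y_1,\dots,\y_M$, and let $\bar s$ be their average score at $\q^*$. Insert into \eqref{eq:pot} models that approach the infima in \eqref{eq:score}. In the limit, $\frac\gamma K\|\bar\q-\q^*\|^2\le\bar s$ and $\|\bar\q-\frac1M\sum_i\y_i\|\le\bar s$. Since $\bar s\le C$,
\begin{equation}
\Big\|\frac1M\sum_i(\y_i-\y_i^*)\Big\|\le C\sqrt{\bar s}.
\end{equation}
Fix a coordinate and a sign. Replace $\y_i$ by $\y_i^*$ unless that coordinate of $\y_i-\y_i^*$ has that sign. This does not increase the average score, so the last bound still applies. Summing over the $2K^2$ choices gives $\frac1M\sum_i\|\y_i-\y_i^*\|_1\le C\sqrt{\bar s}$, which implies \eqref{eq:spread}. \qed

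\section{Proof of Proposition 1}
Fix two $i$-neighbors. The rounded scores of WD $i$ differ by at most $\Delta=C/B$. Let $\Xi$ consist of the proposal, the set $\mathcal A$ and the draws of all other WDs in the successful trial. Up to normalization, the probability of a value of $\Xi$ is a factor common to both datasets times
\begin{equation}\label{eq:A}
\E\big[W\cdot\mathbf 1\{\text{the status of WD $i$ agrees with }\mathcal A\}\big],
\end{equation}
where the expectation is over the draws of WD $i$. We bound the ratio of \eqref{eq:A} under the two datasets.

The probability of any center and status in Step 1 changes by a factor of at most $e^{3\Delta/\tau}$. If $i\in\mathcal A$, then $W$ depends on its data only through $c_{\mathcal A}(\z)$, and so changes by a factor of at most $e^{\Delta/\tau}$.

Suppose that $i\notin\mathcal A$, and fix $\mathbf c_i$ and $\bm\xi$. Couple the two runs of Step 2 by using the same uniform variable for each coin. At level $l$, the two acceptance probabilities of a point satisfy $|p-p'|\le(e^{\Delta/\tau_l}-1)p$. Within one scan, the probabilities of reaching and accepting the individual points sum to at most one. Hence the runs first disagree in a given scan with probability at most
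\begin{equation}
\min\{1,e^{\Delta/\tau_l}-1\}\le2\Delta/\tau_l .
\end{equation}
If they first disagree at level $l$, both outputs lie in their common list at that level, which has diameter at most $2\rho_l$. Both radii then lie in $[0,\rho_l]$. There are two scans per level, so $X=(\|\y_i-\y_i'\|+|r_i-r_i'|)/\sigma$ satisfies
\begin{equation}
\E[X]\le\sum_{l=0}^L\frac{4\Delta}{\tau_l}\cdot\frac{3\rho_l}\sigma=\frac{12(L+1)\Delta}\tau .
\end{equation}
If $c_{\mathcal A}(\z)=\infty$, then $W=0$ on both datasets. Otherwise \eqref{eq:W} gives $|\ln W-\ln W'|\le X$, and all possible values of $W$ and $W'$ are within a factor $e^3$ of each other. Thus $\E[W']\le(1+e^3\E[X])\E[W]$, and symmetrically.

Consequently, \eqref{eq:A} changes by a factor of at most $e^{CL\Delta/\tau}$, and so does the normalizing constant. Given $\Xi$, at most $\lceil\log_2M\rceil$ draws in Step 4 involve the scores of WD $i$. The probabilities in each change by a factor of at most $e^{2\Delta/\tau}$. The other WDs' models are functions of their own data, $\Xi$ and the outcome of Step 4. This proves the first claim.

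If $\sigma\ge\sqrt{2K}$, then $\mathcal A$ is always empty. Any two draws of WD $i$ then give values of $W$ within a factor $e^{2\sqrt{2K}/\sigma}$. Normalization doubles the exponent, which proves the second claim. \qed

\section{Proof of Proposition 2}
We first show that a sum of independent vectors lands near its mean with at least inverse polynomial probability. The argument is a standard smoothed local limit estimate.

\textit{\textbf{Lemma 2:}} Let $\mathbf Z$ be a sum of at most $M$ independent mean-zero vectors in $\mathbb R^d$, each of norm at most one. Then $\E[e^{-\|\mathbf Z\|}]\ge(2M)^{-C_d}$, where $C_d$ depends only on $d$.
\begin{proof}
Let $\bm\Sigma$ be the covariance of $\mathbf Z$, and set $\eta=2^{-d/2}/12$. For $\mathbf t\in\mathbb R^d$, write $a=\mathbf t^\top\bm\Sigma\mathbf t=\sum_ia_i$, where $a_i$ is the contribution of the $i$-th vector. If $\|\mathbf t\|\le\eta$, the characteristic function of that vector is within $\eta a_i/6$ of $1-a_i/2$. Since $a_i\le\eta^2$, its logarithm is within $\eta a_i$ of $-a_i/2$. The characteristic function $\varphi$ of $\mathbf Z$ therefore satisfies
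\begin{equation}
|\varphi(\mathbf t)-e^{-a/2}|\le e^{-a/2}(e^{\eta a}-1)\le3\eta e^{-a/4},\qquad\|\mathbf t\|\le\eta .
\end{equation}
Let $\mathbf t\sim\mathcal N(\mathbf 0,\mathbf I/v)$ with $v\ge1$. Then $p=\E[e^{-a/2}]=\det(\mathbf I+\bm\Sigma/v)^{-1/2}\ge(2M)^{-d/2}$, and $\E[e^{-a/4}]\le2^{d/2}p$. Choose $v=C_d'\ln(2M)$ large enough that $\Pr\{\|\mathbf t\|>\eta\}\le p/8$. It follows that
\begin{equation}
\E\big[e^{-\|\mathbf Z\|^2/(2v)}\big]=\E[\varphi(\mathbf t)]\ge p-p/4-p/4=p/2 .
\end{equation}
The inequality $\|\mathbf Z\|\le\|\mathbf Z\|^2/(2v)+v/2$ completes the proof.
\end{proof}

Below, the exponents in $n^{\pm C}$ do not depend on $C_0$, which is chosen last.

\textit{1) Regular trials.} Call a grid point an \emph{anchor} of WD $i$ if its score is at most $\tau_L$. Since $\tau_L\ge n^{-8}/2\ge C\zeta$, Lemma 1(a) provides an anchor for every $i$ and $\q$. Any scan that reaches an anchor accepts it. Call a trial \emph{regular} if the following hold for every $i$:
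\begin{itemize}
\item[(i)] $s_i(\mathbf c_i)\le\Lambda\tau$;
\item[(ii)] $t_i\le2\Lambda\tau$ if $i\in\mathcal A$, and $t_i>\tau$ otherwise;
\item[(iii)] every point accepted at a level $l$ has score at most $\Lambda\tau_l$.
\end{itemize}
By a union bound, a trial is irregular with probability at most $n^Ce^{-\Lambda}$. The same bound holds for the failure of (iii), given any outcome of Step 1.

Suppose that (ii) holds and $i\notin\mathcal A$. Then every anchor is in the initial list. No anchor is ever deleted, because its presence in the second scan would end Step 2. Hence the first scan always accepts a point, and the order of the list gives
\begin{equation}\label{eq:side}
\langle\bm\xi,\y_i-\mathbf a\rangle\ge0\quad\text{for every anchor }\mathbf a\text{ of WD }i .
\end{equation}

\textit{2) The radii at the optimal knowledge.} Round $\q^*$ and $\y_i^*$ of Lemma 1(b) to nearest grid points $\tilde\q$ and $\tilde\y_i$. At $\q=\tilde\q$, each $\tilde\y_i$ is an anchor. Consider a regular trial with this $\q$.

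If WD $i$ is undecided or stops before level $L$, it has two points more than $r_i/2$ apart, both with score at most $2\Lambda\tau r_i/\sigma$. One of them is more than $r_i/4$ from $\y_i^*$. Apply \eqref{eq:spread} to these points, using $\y_i^*$ for the other WDs. Let $\bar r$ be the sum of the radii of the former WDs, divided by $M$. Then
\begin{equation}
\bar r^2\le C\left(\Lambda\tau\bar r/\sigma+\zeta\right).
\end{equation}
Both $\sqrt\zeta$ and $\rho_L$ are at most $C\tau/\sigma$, since $\tau/\sigma\ge n^{-4}$. Hence $\frac1M\sum_ir_i\le C_1\Lambda\tau/\sigma$ for a constant $C_1$, which is the one used in \eqref{eq:W}. The second penalty in \eqref{eq:W} thus vanishes on such a trial.

\textit{3) The success probability.} Keep $\q=\tilde\q$, and fix centers and a set $\mathcal A$ satisfying (i) and (ii). For a net direction $\bm\xi$, let
\begin{equation}
\mathbf m(\bm\xi)=\sum_{i\notin\mathcal A}\big(\E[\y_i\mid\text{WD $i$ uses }\bm\xi]-\tilde\y_i\big).
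\end{equation}
Then $\|\mathbf m(\bm\xi)\|\le CM$, and $\langle\bm\xi,\mathbf m(\bm\xi)\rangle\ge0$ by \eqref{eq:side}. Let $\mathbf m_0$ be the point of least norm in the convex hull of these vectors. If $\mathbf m_0\ne\mathbf 0$, take $\bm\xi$ within $\zeta$ of $-\mathbf m_0/\|\mathbf m_0\|$. Since $\langle\mathbf m_0,\mathbf m(\bm\xi)\rangle\ge\|\mathbf m_0\|^2$, we get
\begin{equation}
0\le\langle\bm\xi,\mathbf m(\bm\xi)\rangle\le-\|\mathbf m_0\|+CM\zeta .
\end{equation}
By Carath\'eodory's theorem and rounding of the weights, some admissible $\nu$ therefore has $\|\E_\nu[\mathbf m(\bm\xi)]\|\le CM\zeta$.

Use this $\nu$ and $\z=\sum_{i\in\mathcal A}\tilde\y_i$. Then $c_{\mathcal A}(\z)\le\tau$, and the vector in the first penalty of \eqref{eq:W} has a mean of norm at most $CM\zeta\le\sigma$. Its random summands are independent, and each is within $2\sigma$ of its mean. Lemma 2 and Jensen's inequality show that the first exponential factor of $W$ has expectation at least $n^{-C}$. By part 2, the conditional expectation of $W$ is at least $e^{-1}(n^{-C}-n^Ce^{-\Lambda})$.

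The centers and $\mathcal A$ are independent of $(\nu,\z)$ given $\q$, and there are at most $n^C$ proposals. For large $C_0$, a trial thus succeeds with probability $\E[W]\ge n^{-C}$.

\textit{4) The successful trial.} Conditioning on success multiplies probabilities by at most $n^CW$. Therefore, except with probability $n^Ce^{-\Lambda}$, the successful trial is regular and has $W\ge e^{-\Lambda}$. With the same type of exception, every split in Step 4 raises the value of $c$ by at most $\Lambda\tau$. Indeed, a best split preserves that value, and there are at most $n^C$ choices.

Fix $C_0$ so that all exceptions have total probability at most $n^{-6}\le\sigma^2/M^2$. They contribute at most $S^2\sigma^2/M^2$ to either bound. Outside them,
\begin{equation}\label{eq:final}
\Big\|\frac1M\sum_i\y_i-\q\Big\|\le\frac{\Lambda\sigma}M,\qquad
\frac1M\sum_ir_i\le C\Lambda\Big(\frac\tau\sigma+\frac\sigma M\Big),\qquad
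s_i(\y_i)\le C\Lambda^2\frac{\tau r_i}\sigma .
\end{equation}
The last bound follows from (iii) if $i\notin\mathcal A$. If $i\in\mathcal A$, it follows from $c_{\mathcal A}(\z)\le\Lambda\tau$ and the depth $\lceil\log_2M\rceil$ of Step 4.

Undecided WDs exist only if $\sigma<\sqrt{2K}$, so always $r_i\le\rho_0=\min\{\sigma,\sqrt{2K}\}$. Substituting \eqref{eq:final} into \eqref{eq:reduce}, and using $\zeta\le\sigma/M$, proves \eqref{eq:max}. If $\tau/\sigma\le\sigma/M$, then \eqref{eq:max} implies \eqref{eq:avg}. Otherwise \eqref{eq:final} gives
\begin{equation}
\frac1M\sum_is_i(\y_i)^2\le C\Lambda^4\frac{\tau^2}{\sigma^2}\min\Big\{\rho_0^2,\ \frac{\rho_0\Lambda\tau}\sigma\Big\}
\le C\Lambda^5\min\Big\{\tau^2,\frac{\tau^3}{\sigma^2},\frac{\tau^3}{\sigma^3}\Big\},
\end{equation}
and \eqref{eq:avg} follows from \eqref{eq:reduce}. \qed

\section{Proof of Theorem 2 and Corollary 1}
\textit{1) Trusted aggregator.} If $n\varepsilon\le1$ or $n$ is bounded by a constant, then $\Gamma$ and $\Gamma_{\max}$ are bounded below by a constant. Fixed models then suffice, by Assumption 3.

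Otherwise take $\tau=C\ln n/(B\varepsilon)$, which gives $(\varepsilon,0)$-privacy by Proposition 1. The choices
\begin{equation}
\sigma=\tau,\qquad\sigma=(M^2\tau^3)^{1/4},\qquad\sigma=(M^2\tau^3)^{1/5}
\end{equation}
make the parenthesis in \eqref{eq:avg} at most $2\tau^2$, $2\tau^{3/2}/M$ and $2(\tau/M)^{6/5}$, respectively. Alternatively, take $\sigma=4\sqrt{2K}/\varepsilon$ and $\tau=n^{-2}$. This is private by the second part of Proposition 1, and the parenthesis is at most $C/(M\varepsilon)^2$. All these parameters lie in $[n^{-2},n^2]$ for large $n$. The best of the four choices proves the first claim.

\textit{2) Over-the-air implementation.} We use the following theorem of Ben-Or, Goldwasser and Wigderson \cite{BGW}. Suppose that $M\ge3$ honest-but-curious parties have pairwise private channels. Then they can compute any function of finite inputs and finitely many fair coins, with a private output for each party. The communication pattern is fixed, and any coalition of fewer than $M/2$ parties learns only its own inputs and outputs.

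Our aggregator has finite inputs, namely the rounded score tables, and finite outputs $(\q,\y_i)$. Its output law can be approximated arbitrarily well in total variation with finitely many fair coins.

Superposition supplies the private channels, by the idea of keyless key exchange \cite{AS}. Two WDs invert their channels and simultaneously send independent uniform signs at a common small amplitude. They repeat the transmission until the sum can be decoded reliably, and the PS broadcasts the sum. The PS's observations depend on the signs only through their sum. When the sum is zero, the first sign is therefore a uniform bit that both WDs know and that is independent of those observations. Such bits serve as one-time pads for messages relayed by the PS.

Fix the numbers of attempts, repetitions and coins in advance, and make them large enough. The execution is then within total variation $\delta'=\min\{\delta/4,n^{-6}\}$ of an ideal one. In the ideal execution, the outputs have the aggregator's law, and the PS's observations are independent of the data and the outputs. The protocol is thus $(\varepsilon,(1+e^\varepsilon)\delta')$-private, and $(1+e^\varepsilon)\delta'\le\delta$. Each expected squared gradient norm increases by at most $S^2n^{-6}\le C\Gamma$. This completes the proof of Theorem 2.

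\textit{3) The worst WD.} For achievability, use \eqref{eq:max} with $\tau=C\ln n/(B\varepsilon)$ and $\sigma\in\{\tau,\sqrt{M\tau}\}$, or with the alternative choice in part 1. The parenthesis is then at most $2\tau^2$, $2\tau/M$ or $C/(M\varepsilon)^2$. Part 2 applies unchanged.

For the converse, put $\alpha=\sqrt{\Gamma_{\max}}$ and
\begin{equation}
w=\max\{\alpha,1/B\},\qquad j=\max\{1,M\alpha\},\qquad a=M\alpha/j,\qquad\phi=j/M .
\end{equation}
Each of $\alpha$, $1/B$, $M\alpha^2$ and $M\alpha/B$ is at most $\beta$, so $jw\le\beta$. Also $\phi a^2=\alpha a\le w$. Hence \eqref{eq:par} holds, and the second bound in \eqref{eq:lb} equals $c\,\alpha^2$. \qed

\end{document}
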